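\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bS}{b_{\mathrm S}}
\newcommand{\tS}{t_{\mathrm S}}
\newcommand{\tail}{\bar\Phi}

\title{The boundary of minimaxity under U-shaped beta priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Matsuda (2024) gave sufficient conditions for minimaxity of the
(generalized) Bayes estimator of a $p$-variate normal mean, under quadratic
loss, when the shrinkage coefficient has the prior
$\kappa^{a-1}(1-\kappa)^{b-1}$ with $b<1$. We determine how far such conditions
can be relaxed. For $p\geq3$ we prove that the maximum risk is monotone in $b$.
For $-p/2<a<p/2-2$, minimaxity then holds exactly when $b$ is at least a
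critical value $b_*\in(0,1)$, and Stein's unbiased risk estimate never
certifies the whole of this range. We find $b_*$ asymptotically in two limits.
For fixed $p$ and $\varepsilon=p/2-2-a\downarrow0$, we have
$1-b_*\sim(2/p)\varepsilon\log(1/\varepsilon)$, twice what the unbiased risk
estimate allows. For $p\to\infty$ with $a/p$ in a compact subset of
$(-1/2,1/2)$, we find $b_*$ up to a power of $p$. In particular,
$b_*=(2/e)^{p/2}\exp\{-(1+o(1))\sqrt{(3/8)p\log p}\}$ for fixed $a$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $p\geq3$, and suppose that
\begin{equation}\label{model}
y\mid\beta\sim\mathcal N_p(\beta,I_p),\quad
\beta\mid\kappa\sim\mathcal N_p\Bigl(0,\frac{1-\kappa}{\kappa}I_p\Bigr),\quad
\pi(\kappa)=\kappa^{a-1}(1-\kappa)^{b-1}\ \text{ on }(0,1),
\end{equation}
with $a>-p/2$ and $b>0$. The (generalized) Bayes estimator and its risk are
\begin{equation}\label{estimator}
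\hat\beta(y)=(1-E[\kappa\mid y])\,y,\qquad
R(\beta;a,b)=E\bigl[\|\hat\beta(Y)-\beta\|^2\bigr],
\end{equation}
and $\hat\beta$ is minimax when $R(\beta;a,b)\leq p$ for all $\beta$. The
exponent $a$ governs the tail of the prior of $\beta$, and $b$ governs its spike
at the origin. For $a,b<1$ the density $\pi$ is U-shaped. The choice $a=b=1/2$
is the half-Cauchy prior recommended by \citet{PS}.

The usual route to minimaxity goes through the unbiased risk estimate $\hat R$
of \citet{Stein}. We refer to
\begin{equation}\label{stein}
\hat R(y)\leq p\quad\text{for all }y
\end{equation}
as Stein's condition. For $b\geq1$ and $a\leq p/2-2$, minimaxity goes back to
\citet{Straw}, \citet{Berger} and \citet{Faith}; see \citet{FSW98,FSW25} for
more general mixtures. For $b<1$ and $a<p/2-2$, \citet{M98} proved it when
$b\geq(p+2a+2)/(3p/2+a)$, and \citet{MM23} extended this to other U-shaped
priors. The closest work is \citet{MM24}. Their Theorem 3.1 gives minimaxity if
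\begin{equation}\label{MM}
\frac{8a+12}{2a+3p}\leq b<1\quad\text{and}\quad\Psi(b,p/2+a)\geq0,
\end{equation}
where $\Psi$ is an explicit function that is negative for all $b$ below an
absolute constant. With the help of interval arithmetic, they also proved that
the half-Cauchy prior gives a minimax estimator for $p\geq7$. These results are
sufficient conditions, and each of them implies \eqref{stein}.

Here we study the true region of minimaxity, together with the part of it
where \eqref{stein} holds. The first result gives the shape of both regions in
every dimension.

\begin{theorem}\label{thm:threshold}
Let $p\geq3$ and $a>-p/2$.
\begin{enumerate}
\item The maximum risk $\sup_\beta R(\beta;a,b)$ is nonincreasing in $b>0$, and
is strictly decreasing as long as it exceeds $p$.
\item If $a>p/2-2$, then $\hat\beta$ is minimax for no $b$. If $a\leq p/2-2$,
there are numbers $0<b_*(p,a)\leq\bS(p,a)\leq1$ such that
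\[
\hat\beta\text{ is minimax}\iff b\geq b_*,\qquad
\text{\eqref{stein} holds}\iff b\geq\bS .
\]
Both numbers equal $1$ when $a=p/2-2$.
\item For $a<p/2-2$, the function $b_*$ is continuous in $a$, and $b_*<\bS$.
The risk is everywhere less than $p$ if $b>b_*$, and equals $p$ at some $\beta$
if $b=b_*$.
\end{enumerate}
\end{theorem}

Thus a proof of minimaxity at one value of $b$ covers all larger values. For
instance, the half-Cauchy theorem of \citet{MM24} extends to $a=1/2$,
$b\geq1/2$ and $p\geq7$. On the other hand, for $a<p/2-2$ no verification of
\eqref{stein}, however accurate, can reach the boundary of minimaxity.

We have no closed form for $b_*$, but we can locate it sharply in two limits.
The first is the corner $(a,b)=(p/2-2,1)$ of the region.

\begin{theorem}\label{thm:corner}
Fix $p\geq3$ and let $\varepsilon=p/2-2-a\downarrow0$. Then
\[
1-b_*\sim\frac2p\,\varepsilon\log\frac1\varepsilon,\qquad
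1-\bS\sim\frac1p\,\varepsilon\log\frac1\varepsilon .
\]
\end{theorem}

Condition \eqref{MM} requires $1-b\leq3\varepsilon/(2p-2-\varepsilon)$. The
true range is wider by an unbounded factor, and Stein's condition captures
asymptotically half of it.

The second limit is $p\to\infty$. Let $\phi$ and $\tail$ be the standard normal
density and upper tail probability, and put
\[
\theta=\frac12+\frac ap,\qquad
z_p=\Bigl\{\log\frac{\theta^2(1-\theta)^2p}{3\pi}\Bigr\}^{1/2},\qquad
\omega=\begin{cases}1/2+\sqrt{\theta(1-\theta)},&\theta<1/2,\\ 1,&\theta\geq1/2.\end{cases}
\]

\begin{theorem}\label{thm:high}
Fix $\eta\in(0,1/2)$. As $p\to\infty$, uniformly in $\theta\in[\eta,1-\eta]$,
\begin{align}
\log\frac1{b_*}&=p(1-\theta+\theta\log\theta)
+(1-\theta)\sqrt{\frac{3p}2}\Bigl\{z_p+\frac{\tail(z_p)}{\phi(z_p)}\Bigr\}+O(\log p),\label{high.star}\\
\log\frac1{\bS}&=p\Bigl(\omega-\theta+\theta\log\frac\theta\omega\Bigr)+O(\log p).\label{high.S}
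\end{align}
In particular, for fixed $a$,
\[
b_*=\Bigl(\frac2e\Bigr)^{p/2}\exp\Bigl\{-(1+o(1))\sqrt{\tfrac38\,p\log p}\Bigr\},
\qquad \bS=\Bigl(\frac2e\Bigr)^{p/2}p^{O(1)}.
\]
\end{theorem}

For fixed $a$, the earlier conditions keep $b$ away from zero, whereas $b_*$ is
exponentially small. Every fixed pair $(a,b)$ therefore gives a minimax
estimator in all sufficiently high dimensions. For fixed $\theta<1/2$ we have
$\omega<1$, so Stein's condition misses even the exponential rate.

Section \ref{sec:prelim} collects formulas for the estimator and for $\hat R$.
Section \ref{sec:max} contains the main tool, Theorem \ref{thm:local}: at any
local maximum in $\beta$, the risk strictly decreases with $b$. Theorems
\ref{thm:threshold}, \ref{thm:corner} and \ref{thm:high} are proved in Sections
\ref{sec:threshold}, \ref{sec:corner} and \ref{sec:high}. The lemmas are proved
in the appendices. No step relies on numerical computation.

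\section{The shrinkage factor and the unbiased risk estimate}\label{sec:prelim}
We write
\[
q=p/2+a,\quad w=\|y\|^2/2,\quad W=\|Y\|^2/2,\quad V=\beta^\top Y,\quad\mu=\|\beta\|^2,
\]
so that $a\leq p/2-2$ means $q\leq p-2$. Primes denote derivatives in $w$. The
posterior density of $T=1-\kappa$ is proportional to $T^{b-1}(1-T)^{q-1}e^{wT}$.
Hence
\begin{equation}\label{s.def}
\hat\beta(y)=s(w)y,\qquad s(w)=E[T\mid y]=\frac{M'(w)}{M(w)},
\end{equation}
where $M(w)=M(b,b+q,w)$ is the confluent hypergeometric function. Since
$s'=\mathrm{Var}(T\mid y)$, the factor $s$ increases strictly from $b/(b+q)$ to
$1$. Its derivatives are cumulants of $T$ and so are bounded. Put $h=1-s$.
Stein's identity gives $\hat R(y)=p+S(w)$ and $R(\beta;a,b)=p+E[S(W)]$, where
\begin{equation}\label{S.def}
S(w)=2wh^2-2ph+4ws'.
\end{equation}

\begin{lemma}\label{lem:riccati}
For $q>0$, $b>0$ and $w\geq0$,
\begin{align}
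ws'&=b(1-s)-qs+ws(1-s),\label{riccati}\\
S/2&=w(1-s^2)-p-2as+2b(1-s)\label{S.1}\\
&=(wh-q)(2-h)-(p-q-2b)h.\label{S.2}
\end{align}
Moreover $\partial_bs\geq2s'/(1+s)>0$, and $\partial_bs$ is bounded in $w$,
locally uniformly in $b$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Fix $p$, and let $c_1=2q(q-p+2)$ and $c_2=2q(2q-p+4)(1-b)$. The following hold
uniformly for $(q,b)$ in compact subsets of $(0,\infty)^2$.
\begin{enumerate}
\item As $w\to\infty$, the remainder $S(w)-c_1/w-c_2/w^2$ and its first
derivatives in $q$ and $b$ are $O(w^{-3})$.
\item With $x=\mu/2$, for $j=1,2,3$ and all $x\geq0$,
\[
E[(1+W)^{-j}]=(1+x)^{-j}+O\bigl((1+x)^{-j-1}\bigr).
\]
\item As $x\to\infty$, $R-p=c_1/x+O(x^{-2})$. If $q=p-2$, then
$R-p=c_2/x^2+O(x^{-3})$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:prelim}.

\section{The risk at its local maxima}\label{sec:max}
\begin{theorem}\label{thm:local}
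Let $p\geq3$, $a>-p/2$ and $b>0$. If $R(\,\cdot\,;a,b)$ has a local maximum at
$\beta$, then $\partial_bR(\beta;a,b)<0$.
\end{theorem}

The idea is to compare an increase of $b$ with the rescaling
$s(w)\mapsto s(vw)$, whose effect is controlled by the heat equation. For the
link between that equation and Stein's identity, see \citet{BDHS}. Comparing
spherically symmetric estimators conditionally on $\|Y\|$ is also a known
device; see \citet{MP}.

\begin{proof}
Let $k(w)=E[V\mid W=w]/(2w)$. The loss of $s(W)Y$ is $\mu+2Ws^2-2sV$. So the
derivative of the risk, when $s$ is perturbed in a direction $f$, is
\begin{equation}\label{Lambda}
\Lambda(f)=4E\bigl[Wf(W)\{s(W)-k(W)\}\bigr].
\end{equation}
In particular $\partial_bR=\Lambda(\partial_bs)$. At a local maximum the
gradient of $R$ vanishes and its Laplacian is nonpositive. Lemma \ref{lem:heat}
below then gives
\begin{equation}\label{scale.neg}
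\Lambda(ws')\leq-E\bigl[\|\hat\beta-Y\|^2\bigr]<0.
\end{equation}
Since $s'>0$, the function $s-k$ must be negative somewhere. By Lemma
\ref{lem:k} it is continuous and strictly increasing, with limit $1$. Thus it
has a unique zero $w_0>0$, where it changes sign from negative to positive. Put
\[
B=\frac{\partial_bs(w_0)}{w_0s'(w_0)}>0,\qquad f=\partial_bs-Bws'.
\]
By Lemma \ref{lem:cross}, $f$ is positive on $(0,w_0)$ and negative on
$(w_0,\infty)$. Hence $f(s-k)\leq0$ on $(0,\infty)$, and $\Lambda(f)\leq0$. With
\eqref{scale.neg} we obtain $\partial_bR=\Lambda(f)+B\Lambda(ws')<0$.
\end{proof}

The argument relied on three lemmas, which are proved in Appendix \ref{app:max}.

\begin{lemma}\label{lem:heat}
With $\nabla$ and $\nabla^2$ the gradient and Laplacian in $\beta$,
\[
\Lambda(ws')=\tfrac12\bigl(\beta^\top\nabla R+\nabla^2R\bigr)-E\bigl[\|\hat\beta-Y\|^2\bigr].
\]
\end{lemma}

\begin{lemma}\label{lem:k}
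For every $\beta$, the function $k$ is continuous and nonincreasing, and
$k(w)\to0$ as $w\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:cross}
Let $B>0$. If $f=\partial_bs-Bws'$ vanishes at $w_0>0$, then $f>0$ on $(0,w_0)$
and $f<0$ on $(w_0,\infty)$.
\end{lemma}

\section{The critical value of $b$ (Proof of Theorem \ref{thm:threshold})}\label{sec:threshold}
[{\bfseries Part 1}]
Write $\bar R(b)=\sup_\beta R(\beta;a,b)$, which is at least $p$. Suppose that
$b_0<b_1$, $\bar R(b_1)>p$ and $\bar R(b_1)\geq\bar R(b_0)$. By Lemma
\ref{lem:tail}, $R\to p$ as $\|\beta\|\to\infty$, uniformly in $b\in[b_0,b_1]$.
So $R$ attains its maximum over $\mathbb R^p\times[b_0,b_1]$, and we may choose
a maximizer with $b>b_0$. There $\partial_bR\geq0$, contrary to Theorem
\ref{thm:local}.

\medskip\noindent
[{\bfseries Part 2}]
If $q>p-2$, then $c_1>0$. If $q=p-2$ and $b<1$, then $c_2>0$. In both cases
$R>p$ for large $\|\beta\|$, by Part 3 of Lemma \ref{lem:tail}.

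Let $q\leq p-2$. At $b=1$, integration by parts gives
\begin{equation}\label{b=1}
wh(w)-q=-e^{-w}\Big/\int_0^1\kappa^{q-1}e^{-w\kappa}\rd\kappa<0,
\end{equation}
so \eqref{stein} holds by \eqref{S.2}. As $b\downarrow0$, we have $s\to0$
pointwise by \eqref{s.def}, and hence $R(\beta;a,b)\to\|\beta\|^2$. So
$\hat\beta$ is not minimax for small $b$. The set of $b$ that give minimaxity is
closed in $(0,\infty)$, by continuity of the risk. By Part 1 it is an interval
$[b_*,\infty)$ with $0<b_*\leq1$.

The set of $b$ that satisfy \eqref{stein} is a closed subset of $[b_*,\infty)$
containing $1$. To see that it is a half-line, fix a level $u\in(0,1)$ and let
$w_b$ solve $s(w_b)=u$. This is possible exactly when $b/(b+q)\leq u$. By Lemma
\ref{lem:riccati}, $\partial_bw_b=-\partial_bs/s'\leq-2/(1+u)$. Then \eqref{S.1}
gives
\[
\frac{\rd}{\rd b}\frac{S(w_b)}2=(1-u^2)\partial_bw_b+2(1-u)\leq0.
\]
A level attained at one value of $b$ is attained at all smaller values. Hence
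a violation of \eqref{stein} persists when $b$ decreases, and the set is
$[\bS,\infty)$ with $b_*\leq\bS\leq1$.

\medskip\noindent
[{\bfseries Part 3}]
Let $\mathcal O$ be the set of $(a,b)$ with $-p/2<a<p/2-2$ such that $R<p$ at
every $\beta$. In this range of $a$ we have $c_1<0$. So $R<p$ outside a ball,
whose radius can be chosen locally uniformly in $(a,b)$. By compactness of the
ball, $\mathcal O$ is open. It follows that $(a,b_*)\notin\mathcal O$, which
means that the risk at $b_*$ attains the value $p$.

Suppose that $b>b_*$ and $R(\beta;a,b)=p$. Then $\beta$ is a maximizer, and
Theorem \ref{thm:local} makes the risk exceed $p$ for slightly smaller $b$.
This is impossible, so $\mathcal O=\{b>b_*(p,a)\}$. The set $\{b<b_*(p,a)\}$,
where minimaxity fails, is also open. Therefore $b_*$ is continuous. Finally,
at $b=\bS$ we have $S\leq0$, with strict inequality for large $w$. Hence
$(a,\bS)\in\mathcal O$, that is, $\bS>b_*$. \qed

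\section{Minimaxity near the corner (Proof of Theorem \ref{thm:corner})}\label{sec:corner}
Let $q=p-2-\varepsilon$ and $b=1-d$, with $\varepsilon,d\in[0,1/2]$. Implied
constants in this section depend only on $p$. Let $S_0$ be the function $S$ at
$\varepsilon=d=0$. By \eqref{S.2} and \eqref{b=1},
\begin{equation}\label{S0}
-S_0(w)\asymp(1+w)^{p-2}e^{-w}\quad\text{on }[0,\infty).
\end{equation}
The $\mathcal N_p(\beta,I_p)$ density times $e^{-w}$ is $2^{-p/2}e^{-\mu/4}$
times the $\mathcal N_p(\beta/2,I_p/2)$ density. So, with $x=\mu/2$,
\begin{equation}\label{R0}
-E[S_0(W)]\asymp(1+x)^{p-2}e^{-x/2}.
\end{equation}
The different exponents in \eqref{S0} and \eqref{R0} produce the factor $2$ in
the theorem.

In Lemma \ref{lem:tail} we now have $c_1=-2q\varepsilon$ and
$c_2=2q(p-2\varepsilon)d$. We apply the mean value theorem in $(q,b)$, to the
remainder in Part 1 of that lemma for large $w$, and to $S$ itself for bounded
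$w$. This gives, for all $w\geq0$,
\[
S(w)=S_0(w)+\frac{c_1}{1+w}+\frac{c_2}{(1+w)^2}
+O\Bigl(\frac{\varepsilon}{(1+w)^2}+\frac d{(1+w)^3}\Bigr).
\]
Put $F_1(x)=S(x)$, and let $F_2(x)$ be $R-p$ at $\mu=2x$. Taking expectations
with Part 2 of Lemma \ref{lem:tail}, we find that for $\nu=1,2$ and all
$x\geq0$,
\begin{equation}\label{F.nu}
F_\nu(x)=-G_\nu(x)-\frac{2q\varepsilon}{1+x}\Bigl\{1+O\Bigl(\frac1{1+x}\Bigr)\Bigr\}
+\frac{2q(p-2\varepsilon)d}{(1+x)^2}\Bigl\{1+O\Bigl(\frac1{1+x}\Bigr)\Bigr\},
\end{equation}
where $G_\nu(x)\asymp(1+x)^{p-2}e^{-x/\nu}$. Stein's condition is $F_1\leq0$, and
minimaxity is $F_2\leq0$. Let $L=\log(1/\varepsilon)$ and
$d=\gamma\varepsilon L/p$, with $\gamma>0$ fixed and $\varepsilon\downarrow0$.

\medskip\noindent
[{\bfseries Case $\bm{\gamma<\nu}$}]
Choose $\gamma_1\in(\gamma,\nu)$. For $x\geq\gamma_1L$, the last term of
\eqref{F.nu} is at most $\gamma/\gamma_1+o(1)$ times the absolute value of the
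middle term, which is negative. For $x\leq\gamma_1L$, those two terms are
$O(\varepsilon+d)$, which is $o(\varepsilon^{\gamma_1/\nu})$, while $G_\nu(x)$ is
at least a positive constant times $\varepsilon^{\gamma_1/\nu}$. So $F_\nu<0$
everywhere when $\varepsilon$ is small.

\medskip\noindent
[{\bfseries Case $\bm{\gamma>\nu}$}]
Choose $\gamma_1\in(\nu,\gamma)$ and $x=\gamma_1L$. Then
$G_\nu(x)=o(\varepsilon/L)$, and
\[
F_\nu(x)=\frac{2q\varepsilon}{\gamma_1L}\Bigl\{\frac\gamma{\gamma_1}-1+o(1)\Bigr\}>0.
\]
The two cases, together with Part 2 of Theorem \ref{thm:threshold}, prove the
theorem. \qed

\section{Minimaxity in high dimensions (Proof of Theorem \ref{thm:high})}\label{sec:high}
Here $q=\theta p$ with $\theta\in[\eta,1-\eta]$, and $p$ is large. The positive
constants $c$ and $C$, which may change from line to line, and all implied
constants depend only on $\eta$. We parametrize $b$ by
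$t\in[q+\eta p/2,3p/2]$ through
\begin{equation}\label{D}
b=e^{-D(t)},\qquad D(t)=t-q-q\log(t/q),\qquad t_\pm=t\pm(16/\eta)\log p.
\end{equation}
Lemma \ref{lem:switch}, stated at the end of the section, gives
\begin{equation}\label{switch}
s(w)\leq p^{-2}\ \text{ for }w\leq t_-,\qquad
\Bigl|h(w)-\frac qw\Bigr|\leq\frac{Cp^{3/2}}{w^2}\ \text{ for }w\geq t_+.
\end{equation}
So $\hat\beta$ switches near $w=t$ from zero to an estimator of James--Stein
form. This is a multivariate analogue of the familiar thresholding behavior of
spike and slab priors \citep{JS}. It remains to find how large $t$ may be.

\subsection{The true threshold}
Put $n=\sqrt{p\log p}$, $\sigma=\sqrt{3p/2}$, $A=\theta(1-\theta)p$ and
\[
v_*=\min_{z\geq0}\{\sigma z+A\tail(z)\}.
\]
The function minimized is convex, and $A\phi(z_p)=\sigma$. Hence
\begin{equation}\label{v.star}
v_*=\sigma z_p+A\tail(z_p)=\sigma\Bigl\{z_p+\frac{\tail(z_p)}{\phi(z_p)}\Bigr\}\sim\sqrt{3/2}\,n,
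\qquad\tail(z_p)\leq\frac{\sigma}{Az_p}=O(1/n).
\end{equation}
If $A$ is replaced by $A_1=A-Cn$, the new minimizer $z_1$ also satisfies
$\tail(z_1)=O(1/n)$. Therefore
\begin{equation}\label{stable}
\min_{z\geq0}\{\sigma z+A_1\tail(z)\}\geq v_*-Cn\tail(z_1)\geq v_*-C.
\end{equation}
Let $t=p+v$ with $n\leq v\leq3n/2$. We show that, for some $C_0=C_0(\eta)$,
\begin{equation}\label{claim}
\hat\beta\text{ is minimax if }v\leq v_*-C_0\log p,\text{ and is not minimax if }v\geq v_*+C_0\log p.
\end{equation}
Since $D(p+v)=p(1-\theta+\theta\log\theta)+(1-\theta)v+O(\log p)$, this and
Theorem \ref{thm:threshold} imply \eqref{high.star}.

Write $Z=Y-\beta$, $\xi=(\mu-p)/2$ and
$\mathcal L=\|\hat\beta-\beta\|^2=\|sZ-h\beta\|^2$, with $s$ and $h$ evaluated at
$W$. Let $\mathcal G$ and $U$ be as in Lemma \ref{lem:couple} below. Since
$\mathcal L\leq\|Z\|^2+\mu$, the Cauchy--Schwarz inequality shows that the
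complement of $\mathcal G$ contributes $O(p^{-3})$ to the risk when $\mu\leq2p$.
If $\mu\leq p+8n$, then $W\leq2p$ on $\mathcal G$, and there
$h(W)\geq h(2p)\geq\eta/3$ by \eqref{switch}.

\medskip\noindent
[{\bfseries Case $\bm{\mu\leq p-1}$}]
On $\mathcal G$ we have $\|Z\|^2\leq p+6n$ and $|\beta^\top Z|\leq4n$, so
\[
\mathcal L\leq s^2p+h^2(p-1)+14sn=p-1-s\{2h(p-1)-s-14n\}\leq p-1.
\]
Hence $R<p$.

\medskip\noindent
[{\bfseries Case $\bm{\mu\geq p+8n}$}]
Let $\mathcal L_0$ be the loss of $(1-q/W)Y$. By Stein's identity and Jensen's
inequality,
\begin{equation}\label{far.1}
E[\mathcal L_0]=p-2q(p-2-q)E[1/W]\leq p-cp^2/\mu.
\end{equation}
Put $g=h(W)-q/W$. On $\{W>t_+\}$ we have $W\geq p$. By \eqref{switch} and
$|Y^\top Z|\leq W+\|Z\|^2/2$,
\[
\mathcal L-\mathcal L_0=2Wg^2-2g(Y^\top Z-2q)\leq Cp^{3/2}W^{-1}(1+\|Z\|^2/p)
\]
on this event. Projecting $Y$ on $\beta$ gives $P(W\leq\mu/8)\leq e^{-\mu/8}$,
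so $E[W^{-2};W\geq p]\leq C/\mu^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{far.2}
E[\mathcal L-\mathcal L_0;W>t_+]\leq Cp^{3/2}/\mu.
\end{equation}
On $\{W\leq t_+\}$ we have $\mathcal L\leq4W+2\mu\leq10\mu$. Also
$E[W]-t_+\geq\xi-2n\geq(\mu-p)/4$, and the fourth central moment of $W$ is at
most $C\mu^2$. Markov's inequality gives
\begin{equation}\label{far.3}
E[\mathcal L-\mathcal L_0;W\leq t_+]\leq\frac C\mu\Bigl(\frac\mu{\mu-p}\Bigr)^4
\leq\frac{Cp^2}{\mu\log^2p}.
\end{equation}
Adding \eqref{far.1}--\eqref{far.3}, we get $R<p$.

\medskip\noindent
[{\bfseries Case $\bm{p-1\leq\mu\leq p+8n}$}]
On $\mathcal G$, both $W$ and $V$ are $p+O(n)$. Thus
\begin{equation}\label{central}
\mathcal L-\mu=-2s(V-sW)=-2s\{ph+O(n)\}\in[-p,0].
\end{equation}
By \eqref{switch}, this quantity is at least $-1$ when $W\leq t_-$. When
$W>t_+$ we have $h=\theta+O(n/p)$, and it equals $-2A+O(n)$. Moreover, on
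$\mathcal G$,
\begin{equation}\label{W.U}
W-t_\pm=\sigma U-(v-\xi)+O(\log p).
\end{equation}

For an upper bound, define $z$ by $\sigma z=v-\xi+C\log p$, with $C$ so large
that $U>z$ implies $W>t_+$ on $\mathcal G$. Then
\[
\frac{R-p}2\leq\xi-A_1\tail(z)+o(1)=v+C\log p-\{\sigma z+A_1\tail(z)\}+o(1).
\]
If $z\geq0$, the expression in braces is at least $v_*-C$ by \eqref{stable}. If
$z<0$, it is at least $A_1/2-4n>v_*$. So $(R-p)/2\leq v-v_*+C\log p$. With the
two previous cases, this proves the first half of \eqref{claim}.

For a lower bound, let $v\geq v_*$ and choose $\mu$ so that
$\xi=v-\sigma z_p$, which lies in $[0,4n]$. Within distance $C\log p$ of
$\sigma z_p$, the density of $\sigma U$ is at most $2\phi(z_p)/\sigma=2/A$. By
\eqref{W.U},
\[
P(\mathcal G,\ t_-<W\leq t_+)\leq\frac{C\log p}p,\qquad
P(\mathcal G,\ W>t_+)\leq\tail(z_p)+\frac{C\log p}p.
\]
Now \eqref{central}, the two bounds that follow it, and \eqref{v.star} give
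\[
\frac{R-p}2\geq\xi-(A+Cn)\tail(z_p)-C\log p\geq v-v_*-C\log p.
\]
This proves the second half of \eqref{claim}.

\subsection{The threshold for Stein's condition}
Let $a_\pm=\max(\pm a,0)$, $\tS=\omega p$ and $s_0=a_-/\tS$. From the definition
of $\omega$,
\[
\tS(p-\tS)=a_-^2,\qquad q+\eta p\leq\tS\leq p,\qquad s_0\leq1-2\eta.
\]
Completing the square in \eqref{S.1} yields
\begin{equation}\label{square}
S/2=(w-\tS)(1-s^2)-\tS(s-s_0)^2-2a_+s+2b(1-s).
\end{equation}

First choose $t$ so that $t_+=\tS-2$. For $w\leq t_+$, \eqref{square} and
$b\leq1$ give $S\leq0$. For $w\geq t_+$, \eqref{S.2} and \eqref{switch} give
$S\leq(Cp^{3/2}-cp^2)/w<0$. So \eqref{stein} holds.

Next choose $t$ so that $t_-=\tS+1$. Since $s(t_-)\leq p^{-2}$ and $s(w)\to1$,
there is $w\geq t_-$ with $s(w)=\max(s_0,p^{-2})$. At this point, because
$a_+s_0=0$, \eqref{square} gives $S/2\geq2\eta-p^{-3}-p^{-1}>0$. So
\eqref{stein} fails.

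Since $0<D'<1$ on $(q,\infty)$, Theorem \ref{thm:threshold} now gives
$\log(1/\bS)=D(\tS)+O(\log p)$, which is \eqref{high.S}. For fixed $a$ we have
$\theta=1/2+O(1/p)$ and $\omega=1+O(1/p^2)$, and the last assertion of Theorem
\ref{thm:high} follows. \qed

\medskip
We finish with the two lemmas used in this section. They are proved in
Appendix \ref{app:high}.

\begin{lemma}\label{lem:switch}
Let $q/p\in[\eta,1-\eta]$ and $t\in[q+\eta p/2,3p/2]$, and define $b$ and $t_\pm$
by \eqref{D}. Then \eqref{switch} holds for all $p\geq p_0(\eta)$.
\end{lemma}

\begin{lemma}\label{lem:couple}
For large $p$ and every $\beta$, there are an event $\mathcal G$ with
$P(\mathcal G)\geq1-2p^{-8}$ and a standard normal variable $U$ with the
following properties. On $\mathcal G$,
\[
\bigl|\|Z\|^2-p\bigr|\leq6n,\qquad|\beta^\top Z|\leq4\sqrt{\mu\log p}.
\]
If $|\xi|\leq4n$, then also $W=p+\xi+\sigma U+O(\log p)$ on $\mathcal G$.
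\end{lemma}

\appendix
\section{Proof of Lemmas \ref{lem:riccati} and \ref{lem:tail}}\label{app:prelim}
[Lemma \ref{lem:riccati}]
Divide Kummer's equation $wM''+(b+q-w)M'-bM=0$ by $M$ and use $M''/M=s'+s^2$.
This gives \eqref{riccati}. Substituting in \eqref{S.def}, with $2q=p+2a$, gives
\eqref{S.1} and \eqref{S.2}.

The logarithmic mean of two positive numbers is at most their arithmetic mean.
Hence, under the posterior distribution,
\[
\partial_bs=\mathrm{Cov}(T,\log T)=E[(T-s)(\log T-\log s)]
\geq E\Bigl[\frac{2(T-s)^2}{T+s}\Bigr]\geq\frac{2s'}{1+s}.
\]
Also $\partial_bs\leq E[-\log T]$. The last expectation is largest at $w=0$,
because $T$ is stochastically increasing in $w$. Its value at $w=0$ is finite
and continuous in $b$.

\medskip\noindent
[Lemma \ref{lem:tail}]
For $j=0,1,2$, Watson's lemma gives
\[
m_j(w):=\int_0^1\kappa^{q+j-1}(1-\kappa)^{b-1}e^{-w\kappa}\rd\kappa
=\frac{\Gamma(q+j)}{w^{q+j}}\Bigl\{1+\frac{(1-b)(q+j)}w+O(w^{-2})\Bigr\}.
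\]
This is uniform for complex $(q,b)$ in compact subsets of
$\{\Re q>0,\Re b>0\}$, since we may expand $(1-\kappa)^{b-1}$ on $[0,1/2]$ and
the rest of the integral is $O(e^{-w/2})$. It follows that
\[
h=\frac{m_1}{m_0}=\frac qw+\frac{q(1-b)}{w^2}+O(w^{-3}),\qquad
s'=\frac{m_2}{m_0}-h^2=\frac q{w^2}+\frac{2q(1-b)}{w^3}+O(w^{-4}).
\]
By \eqref{S.def}, $S=c_1/w+c_2/w^2+O(w^{-3})$. For large $w$ the remainder is
holomorphic in $(q,b)$, so Cauchy's estimate gives the same bound for its
derivatives. This is Part 1.

The variable $W$ has mean $x+p/2$ and variance $2x+p/2$, and
$P(W\leq x/4)\leq e^{-x/4}$. Part 2 follows by expanding $(1+W)^{-j}$ about
$W=x$, with a second-order remainder on $\{W>x/4\}$. Since $S$ is continuous,
Parts 1 and 2 imply Part 3.

\section{Proof of Lemmas \ref{lem:heat}, \ref{lem:k} and \ref{lem:cross}}\label{app:max}
[Lemma \ref{lem:heat}]
For $v>0$ let $F(\beta,v)=E[\|\hat\beta(Y_v)-\beta\|^2]$, where
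$Y_v\sim\mathcal N_p(\beta,vI_p)$. All derivatives of $\hat\beta$ grow at most
polynomially, so we may differentiate under the expectation. In the original
model, the estimator $s(vw)y=\hat\beta(\sqrt v\,y)/\sqrt v$ has risk
$F(\sqrt v\,\beta,v)/v$. Differentiating at $v=1$ gives
\begin{equation}\label{heat.1}
\Lambda(ws')=-R+\tfrac12\beta^\top\nabla R+\partial_vF(\beta,1).
\end{equation}
Now $F=E[\|\hat\beta\|^2]-2\beta^\top E[\hat\beta]+\|\beta\|^2$, and both
expectations solve the heat equation $\partial_v=\frac12\nabla^2$. Thus, at
$v=1$,
\[
\tfrac12\nabla^2R=\partial_vF-2E[\operatorname{div}\hat\beta]+p.
\]
By Stein's identity,
$R=E[\|\hat\beta-Y\|^2]+2E[\operatorname{div}\hat\beta]-p$. Hence
$\partial_vF-R=\frac12\nabla^2R-E[\|\hat\beta-Y\|^2]$, and the lemma follows from
\eqref{heat.1}.

\medskip\noindent
[Lemma \ref{lem:k}]
Given $W=w$, the density of $Y$ on its sphere is proportional to
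$\exp(\beta^\top y)$. The average of this function over the sphere is
$\sum_{j\geq0}u_j$, where $u_j=(\mu w/2)^j/\{j!\,(p/2)_j\}$ and $(\cdot)_j$ is the
rising factorial. Differentiating along the ray through $\beta$ gives
$E[V\mid W=w]=\sum_j2ju_j/\sum_ju_j$. After a shift of the index,
\[
k(w)=\mu\sum_{j\geq0}\frac{u_j}{p+2j}\Big/\sum_{j\geq0}u_j.
\]
The weights $u_j$ have an increasing likelihood ratio in $w$, while $1/(p+2j)$
decreases in $j$. So $k$ is nonincreasing, and it is clearly continuous.
Finally, $|V|\leq\sqrt{2\mu W}$ gives $|k(w)|\leq\sqrt{\mu/(2w)}$.

\medskip\noindent
[Lemma \ref{lem:cross}]
Let $\mathcal Df=wf'+\{b+q-w(1-2s)\}f$. Applying $\partial_b$ and $w\partial_w$ to
\eqref{riccati}, we obtain
\[
\mathcal D(\partial_bs)=1-s,\qquad\mathcal D(ws')=ws(1-s).
\]
The positive function $I(w)=w^{b+q}e^{-w}M(w)^2$ satisfies
$wI'/I=b+q-w(1-2s)$. So, for $f=\partial_bs-Bws'$,
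\[
(If)'=\frac Iw\,\mathcal Df=\frac Iw(1-s)(1-Bws).
\]
The function $ws(w)$ increases strictly from $0$ to $\infty$, and $If$ vanishes
at $w=0$. Thus $If$ first increases strictly from $0$ and then decreases
strictly. It has at most one positive zero, and is positive before that zero
and negative after it.

\section{Proof of Lemmas \ref{lem:switch} and \ref{lem:couple}}\label{app:high}
[Lemma \ref{lem:switch}]
For large $p$ and $w\geq t_-$ we have $q/w\leq1-\eta/4$, that is,
$D'(w)\geq\eta/4$. In particular
\begin{equation}\label{D.gap}
D(t)-D(t_-)\geq4\log p,\qquad D(t_+)-D(t)\geq4\log p.
\end{equation}
Put $\kappa_0=1-\eta/8$ and $\ell(\kappa)=(1-\kappa)^{b-1}1_{\{\kappa<1\}}$. Let
$\gamma_w(\kappa)=w^q\kappa^{q-1}e^{-w\kappa}/\Gamma(q)$ be the gamma density with
mean $q/w$. The posterior density of $\kappa$ is proportional to $\gamma_w\ell$.
For $w\geq t_-$ the function $\gamma_w$ decreases on $[\kappa_0,1]$, and Stirling's
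formula gives
\[
e^{-D(w)}\leq\gamma_w(1)\leq\sqrt p\,e^{-D(w)}.
\]
At $w=t_-$, since $b\leq1$,
\[
s(w)=\frac{\int_0^1(1-\kappa)^b\gamma_w\,\rd\kappa}{\int_0^1\ell\gamma_w\,\rd\kappa}
\leq\frac b{\gamma_w(1)(1-\kappa_0)^b}\leq\frac8\eta\,e^{D(t_-)-D(t)}\leq p^{-2}.
\]
As $s$ is increasing, this proves the first half of \eqref{switch}.

Now let $w\geq t_+$. We have
\[
\Bigl\{h(w)-\frac qw\Bigr\}\int_0^1\ell\gamma_w\,\rd\kappa
=\int_0^\infty\Bigl(\kappa-\frac qw\Bigr)(\ell-1)\gamma_w\,\rd\kappa.
\]
By Markov's inequality, the integral on the left is at least
$1-q/w\geq\eta/4$. We split the integral on the right into three parts.

Outside $[\kappa_0,1)$ we have $|\ell-1|\leq C\kappa$. By the Cauchy--Schwarz
inequality, this part is at most $C\sqrt q\sqrt{q(q+1)}/w^2\leq Cp^{3/2}/w^2$ in
absolute value.

On $[\kappa_0,1-1/w]$ we have $1\leq\ell\leq w$. By Chernoff's bound, this part is
at most $we^{-D(\kappa_0w)}\leq we^{-cw}$, because $q/(\kappa_0w)$ is bounded away
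from $1$.

On $[1-1/w,1)$ we have $\gamma_w\leq e\gamma_w(1)$, and the integral of $\ell$ is
at most $1/b$. By \eqref{D.gap}, this part is at most
\[
e\sqrt p\,e^{D(t)-D(w)}\leq e\,p^{-7/2}e^{-\eta(w-t_+)/4}.
\]
Since $t_+\leq2p$, the last two parts are $O(w^{-2})$. This proves the second
half of \eqref{switch}.

\medskip\noindent
[Lemma \ref{lem:couple}]
Rotate so that $\beta=(\sqrt\mu,0,\dots,0)^\top$, and put
$X=\sum_{i=2}^p(Z_i^2-1)/\sqrt{2(p-1)}$. Cram\'er's theorem on moderate
deviations \citep[Chapter VIII]{Petrov}, applied to the $\chi_1^2$ law, states
that
\[
P(\pm X>u)=\tail(u)\bigl\{1+O\bigl((1+u^3)/\sqrt p\bigr)\bigr\}
\quad\text{uniformly for }0\leq u\leq5\sqrt{\log p}.
\]
Since $\phi(u)/\tail(u)\geq c(1+|u|)$ for $u\geq-1$, the right side equals
$\tail(u+O(\log p/\sqrt p))$. Let $N$ be the increasing function of $X$ that has
the standard normal law. It is independent of $Z_1$, and
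$X=N+O(\log p/\sqrt p)$ whenever $|N|\leq4\sqrt{\log p}$. Define
\[
\mathcal G=\bigl\{|Z_1|\leq4\sqrt{\log p},\ |N|\leq4\sqrt{\log p}\bigr\},\qquad
\sigma U=\sqrt p\,Z_1+\sqrt{p/2}\,N.
\]
Then $U$ is standard normal and $P(\mathcal G)\geq1-2p^{-8}$. On $\mathcal G$ we
have $\|Z\|^2=p+\sqrt{2p}\,N+O(\log p)$ and $\beta^\top Z=\sqrt\mu\,Z_1$, which
give the first two bounds. If $|\xi|\leq4n$, then
$\sqrt\mu=\sqrt p+O(\sqrt{\log p})$, and on $\mathcal G$
\[
W=\frac\mu2+\sqrt\mu\,Z_1+\frac{\|Z\|^2}2=p+\xi+\sigma U+O(\log p).
\]

\end{document}
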